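# The Largest Linear Spaces of Matrices Satisfying the Hoffman-Wielandt Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hadley, Rendl and Wolkowicz observed that the Hoffman-Wielandt inequality holds for the matrices $KH$, where $K$ is a fixed positive definite matrix and $H$ is Hermitian. We determine how far such an extension can go among real linear spaces of complex $n\times n$ matrices. If the inequality holds with any constant on a space having no nontrivial common invariant subspace, then the dimension is at most $n^2+1$. For $n\ge3$, equality occurs only for their class, multiplied by a phase and enlarged by the scalar matrices. Allowing invariant subspaces, we also find the largest dimension of a space of real or complex matrices on which the eigenvalues have a prescribed Hölder exponent.

**Keywords:** Hoffman-Wielandt inequality, linear spaces of matrices, spectral variation, property L.

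## 1 Introduction

The *Hoffman-Wielandt* (H-W) inequality [6] bounds the distance between the eigenvalues of two normal matrices by the Frobenius distance between the matrices. We study the following question.

**Problem:** How large can a real linear space of $n\times n$ matrices be, if the H-W inequality, or a weaker form of it, holds for all pairs of its elements?

The question is suggested by the work of Hadley, Rendl and Wolkowicz [5] on nonsymmetric quadratic assignment problems. They extend the inequality to the $n^2$-dimensional space of products $KH$, with $K$ positive definite and fixed and $H$ Hermitian. They also ask for good upper bounds on the eigenvalue distance of general matrices.

Known bounds for nonnormal matrices assume that one of the two matrices is normal [14], or depend on a Jordan decomposition [15], or have the Hölder exponent $1/n$ [2]. The H-W inequality also holds on every linear space of matrices with real eigenvalues, by the theory of hyperbolic polynomials [1]. The largest spaces of real matrices with real eigenvalues are classified by de Seguins Pazzis [13], and in the diagonalizable case by Randé and de Seguins Pazzis [12]. These are the closest earlier results known to us. Like Gerstenhaber's theorem on nilpotent spaces [4] and its extension in [11], they restrict the spectrum of each individual matrix.

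Here we restrict only the variation of the spectrum. We prove that an irreducible space of complex matrices satisfying the H-W inequality with some constant has real dimension at most $n^2+1$. For $n\ge 3$ the extremal spaces are those of [5], up to a phase and the addition of scalar matrices. We also find the exact gain in dimension obtained by allowing invariant subspaces and lowering the Hölder exponent. For every exponent the maximum is attained by a space of block triangular matrices.

Section 2 gives the definitions and the spaces that attain our bounds. Section 3 relates dimension to the Hölder exponent. The bound for irreducible spaces is proved in Section 4, and the cases of equality are treated in Section 5.

## 2 The Hoffman-Wielandt Inequality on Linear Spaces

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. We write $M_n(\mathbb F)$ for the $n\times n$ matrices, $M_n=M_n(\mathbb C)$, $E_{pq}$ for the matrix units, and $\|\cdot\|$ for the Frobenius norm. Orthogonal complements refer to the bilinear form $\operatorname{tr}AB$. Put

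$$\delta(A,B)=\min_\pi\Big(\sum_i|\lambda_i(A)-\lambda_{\pi(i)}(B)|^2\Big)^{1/2},$$

where $\pi$ runs over all permutations, and let $\bar\delta(A,B)$ be the corresponding maximum. For normal $A$ and $B$, it is shown in [6] that

$$\delta(A,B)\le\|A-B\|\le\bar\delta(A,B).\tag{1}$$

A *space* is a real linear subspace $\mathcal V$ of $M_n$. It is *irreducible* if $0$ and $\mathbb C^n$ are the only complex subspaces invariant under all its elements. It has *exponent* $\alpha\in(0,1]$ if, for some constant $c$,

$$\delta(A,B)\le c\,(\|A\|+\|B\|)^{1-\alpha}\|A-B\|^\alpha\qquad(A,B\in\mathcal V).\tag{2}$$

It then has every smaller exponent as well. A space of exponent 1 is an *H-W space*.

Property (2) is preserved by similarity. It is also preserved when $\mathbb F I$ is added to $\mathcal V$, because $\delta(A+sI,B+tI)\le\delta(A,B)+\sqrt n\,|s-t|$ and the projections of a direct sum are bounded.

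We will often use the following remark. If $z(t)$ is an eigenvalue of $A+tE$ and $z(t)\to z_0$ as $t\to0$, then $z_0$ is eventually the eigenvalue of $A$ nearest to $z(t)$. Hence

$$|z(t)-z_0|\le\delta(A,A+tE)\quad\text{for small }t.\tag{3}$$

**Lemma 2.1** *Let $\mathcal V$ be an H-W space.*

*(a) If $A\in\mathcal V$ has the eigenvalue $\mu$ with spectral projection $P$, then $(A-\mu I)P$ is orthogonal to $\mathcal V$.*

*(b) If $\mathcal V$ is block upper triangular, then each space of diagonal blocks is an H-W space.*

**Proof.** (a) Let $h(z)=(z-\mu)^2$ near $\mu$ and $h(z)=0$ near the other eigenvalues. For $E\in\mathcal V$, the function $\operatorname{tr}h(A+tE)$ is $O(t^2)$ by (3). Its derivative at $0$ is $\operatorname{tr}h'(A)E=2\operatorname{tr}(A-\mu I)PE$.

(b) Lift the space of diagonal blocks to $\mathcal V$ by a linear map. For blocks $A,B$, choose continuous eigenvalue paths $z_i(t)$ of $A+t(B-A)$. These are eigenvalues of the lifted matrices. By (3), for each $t$ and all $t'$ near $t$,
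$$|z_i(t')-z_i(t)|\le c'\|A-B\|\,|t'-t|,$$
with $c'$ independent of $A,B,t$. Hence $|z_i(1)-z_i(0)|\le c'\|A-B\|$. $\square$

For $K$ positive definite and $|\omega|=1$, let

$$\mathcal H(K,\omega)=\{\omega(KH+itI):H=H^*,\ t\in\mathbb R\}.$$

This space has dimension $n^2+1$ and contains $\mathbb CI$. It is irreducible, since its complex span is $M_n$. Apart from the parameters $\omega$ and $t$, the next result is the observation of [5].

**Theorem 2.1** *On $\mathcal H(K,\omega)$ the first inequality in (1) holds. The second holds up to a constant depending on $K$.*

**Proof.** Conjugation by $K^{-1/2}$ makes all elements normal, which gives the second claim. If $A-B=\omega(KH+itI)$, it also gives

$$\delta(A,B)^2\le\|K^{1/2}HK^{1/2}\|^2+nt^2=\operatorname{tr}(KH)^2+nt^2\le\|KH\|^2+nt^2=\|A-B\|^2.$$

The last equality holds because $\operatorname{tr}KH$ is real. $\square$

A constant is needed in the second claim, since $\|A\|\le\bar\delta(A,0)$ forces $A$ to be normal.

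Our other examples are block triangular. The proof below adapts the Chebyshev polynomial argument of Bhatia, Elsner and Krause [2]. Applying their theorem directly would give a constant of order $\sqrt k$.

**Theorem 2.2** *Let $A,B\in M_n$ be block upper triangular for the same partition, with diagonal blocks of order at most $k$. Then*

$$\delta(A,B)\le9\,(\|A\|+\|B\|)^{1-1/k}\|A-B\|^{1/k}.$$

**Proof.** First consider a single block of order $m\le k$. We may assume $m\ge2$ and $\|A\|\le\|B\|$. Put $\varepsilon=\|A-B\|$ and $s=\|A\|+\|B\|$. Choose continuous eigenvalue paths $z_i(t)$ of $A+t(B-A)$, and set

$$\alpha_i=z_i(0),\qquad\Delta_i=|z_i(1)-\alpha_i|,\qquad u_i=|\alpha_i|+\Delta_i+\|A\|/\sqrt m.$$

By Chebyshev's theorem, some $r\in[0,\Delta_i]$ satisfies $\prod_l\big|r-|\alpha_l-\alpha_i|\big|\ge2(\Delta_i/4)^m$. The $i$th path contains a point $z$ with $|z-\alpha_i|=r$, and there $|\det(zI-A)|\ge2(\Delta_i/4)^m$.

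The least singular value of $zI-A$ is at most $\varepsilon$. Since $\|zI-A\|\le\sqrt m\,u_i$, the product of the others is at most $(mu_i^2/(m-1))^{(m-1)/2}\le2u_i^{m-1}$. Thus $\Delta_i\le4\varepsilon^{1/m}u_i^{1-1/m}$.

Schur's inequality gives $\|u\|\le2\|A\|+s\le2s$. By Hölder's inequality,

$$\delta(A,B)\le4m^{1/(2m)}(2s)^{1-1/m}\varepsilon^{1/m}=8(m/4)^{1/(2m)}s^{1-1/m}\varepsilon^{1/m}\le9s^{1-1/k}\varepsilon^{1/k}.$$

Here we used $(m/4)^{1/(2m)}\le e^{1/(8e)}<9/8$ and $\varepsilon\le s$.

For several blocks, sum the squares of these bounds and apply Hölder's inequality. The quantities belonging to the blocks satisfy $\sum s_i^2\le s^2$ and $\sum\varepsilon_i^2\le\varepsilon^2$. $\square$

With $k=n$, this is a bound for arbitrary matrices of the kind asked for in [5]. The pair $A=0$, $B=I$ shows that the constant cannot be less than 1.

## 3 Dimension and Hölder Exponent

We replace a space by a limit of similar spaces that has a simple pattern of entries. This use of the Borel fixed point theorem comes from Draisma, Kraft and Kuttler [3]; see also [11]. We include a proof of the version needed for real subspaces. Property (2) need not pass to the limit, so we will carry information back from the limit through rank conditions, which are open.

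Call a space in $M_n(\mathbb F)$ *stable* if it is closed under commutators with real diagonal matrices and with strictly lower triangular matrices over $\mathbb F$.

**Lemma 3.1** *Given finitely many spaces in $M_n(\mathbb F)$, some sequence of simultaneous conjugates of them converges, in the Grassmannians, to stable spaces.*

**Proof.** Let $\Gamma$ be the closure of the set of simultaneous conjugates. List the matrices $E_{pq}$ with $p>q$, together with $iE_{pq}$ if $\mathbb F=\mathbb C$, in order of decreasing $p-q$. Append $E_{11},\dots,E_{nn}$ and call the list $T_1,T_2,\dots$. The real span $\mathfrak t_r$ of its first $r$ members satisfies $[T_{r+1},\mathfrak t_r]\subseteq\mathfrak t_r$.

Suppose that a point of $\Gamma$ is invariant under $\operatorname{ad}\mathfrak t_r$. Then so are its conjugates by $\exp(tT_{r+1})$. As $\operatorname{ad}T_{r+1}$ has real eigenvalues, their Plücker coordinates are linear combinations of functions $t^ae^{bt}$ with $b$ real. They therefore converge projectively as $t\to\infty$. The limit lies in $\Gamma$ and is fixed by $\exp(tT_{r+1})$, so it is invariant under $\operatorname{ad}\mathfrak t_{r+1}$. Induction on $r$ completes the proof. $\square$

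**Lemma 3.2** *A stable space $\mathcal S$ is the direct sum of its diagonal matrices and the spaces $\mathcal S_{ab}=\mathcal S\cap\mathbb FE_{ab}$, $a\ne b$. Moreover:*

*(a) If $a<b$ and $\mathcal S_{ab}\ne0$, then $\mathbb F(E_{aa}-E_{bb})\subseteq\mathcal S$.*

*(b) If $\operatorname{diag}(d)\in\mathcal S$, $p>q$ and $d_p\ne d_q$, then $\mathbb FE_{pq}\subseteq\mathcal S$.*

*(c) If $\mathcal S_{ab}\neq0$, then $\mathbb FE_{pq}\subseteq\mathcal S$ for every other off-diagonal position $(p,q)$ with $p\ge a$ and $q\le b$.*

**Proof.** The summands are the joint eigenspaces for commutation with real diagonal matrices. Commutators with $\mathbb FE_{ba}$ give (a), and those with $\mathbb FE_{pq}$ give (b).

For (c), commutators with $\mathbb FE_{pa}$ lead from position $(a,b)$ to $(p,b)$ if $p>a$ and $p\ne b$. Commutators with $\mathbb FE_{bq}$ lead to $(a,q)$ if $q<b$ and $q\ne a$. At most two such steps reach every required position except $(b,a)$, which is covered by (a) and (b). $\square$

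For $1\le k\le n$, write $n=mk+r$ with $0\le r<k$, and put

$$\beta(n,k)=\frac{n^2+mk^2+r^2}{2}.$$

By convexity of $x^2$, this is the largest number of entries in a block triangular pattern whose diagonal blocks have order at most $k$.

**Theorem 3.1** *Let $0<\alpha\le1$ and $k=\min\{n,\lfloor1/\alpha\rfloor\}$. The largest real dimension of a space of exponent $\alpha$ is $\beta(n,k)$ in $M_n(\mathbb R)$ and $2\beta(n,k)$ in $M_n(\mathbb C)$.*

**Proof.** These dimensions are attained by Theorem 2.2. For the upper bound we may assume $k<n$, so that $\alpha>1/(k+1)$. Let $\mathcal V\subseteq M_n(\mathbb F)$ have exponent $\alpha$ and larger dimension. We may assume $\mathbb FI\subseteq\mathcal V$. Let $\mathcal S$ be a stable limit of conjugates of $\mathcal V$.

If $\mathcal S_{j,j+1}=0$, then $\mathcal S_{pq}=0$ for all $p\le j<q$, by Lemma 3.2(c). So $\mathcal S$ is block lower triangular, with a break at each such $j$. Its dimension forces a block of order greater than $k$. Hence there are indices $a$ and $b=a+k$, and numbers $w_j\ne0$, such that

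$$w_jE_{j,j+1}\in\mathcal S\qquad(a\le j<b).$$

Let $\Omega=\{(p,q):p\ge a,\ q\le b,\ p\ge q\}$, and consider the real linear map

$$A\longmapsto\Big((A_{pq})_{(p,q)\in\Omega},\ \big(\operatorname{Re}(A_{j,j+1}/w_j)\big)_{a\le j<b}\Big)\in\mathbb F^\Omega\times\mathbb R^k.$$

Its restriction to $\mathcal S$ is onto. Indeed, Lemma 3.2(c) supplies the off-diagonal positions of $\Omega$, and Lemma 3.2(a) together with $\mathbb FI$ supplies the diagonal ones. Surjectivity is an open condition, so after a similarity the restriction to $\mathcal V$ is onto.

Choose $N\in\mathcal V$ that vanishes on $\Omega$ and has $N_{j,j+1}\ne0$ for $a\le j<b$. Choose $E\in\mathcal V$ that vanishes on $\Omega$ except for an entry 1 in position $(b,a)$. Then $N+tE$ is block upper triangular, with one diagonal block indexed by $a,\dots,b$. This block is strictly upper triangular except for the entry $t$ in its lower left corner. Its determinant is

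$$(-1)^k\,t\prod_{j=a}^{b-1}(N+tE)_{j,j+1}.$$

For small $t>0$ it therefore has an eigenvalue of modulus at least $c't^{1/(k+1)}$, with $c'>0$. All its eigenvalues tend to $0$ with $t$. By (3), $\delta(N,N+tE)\ge c't^{1/(k+1)}$, which contradicts (2). $\square$

In particular, H-W spaces have dimension at most $n(n+1)/2$ in the real case and $n^2+n$ in the complex case. At the other extreme, $\beta(n,n-1)=n^2-n+1$. Thus no set of $n-2$ homogeneous linear constraints on real matrices improves the exponent $1/n$.

## 4 Irreducible Hoffman-Wielandt Spaces

In this section $n\ge2$, and $\mathcal V$ is an H-W space containing $\mathbb CI$. We use the complex spaces

$$\mathcal U=\mathcal V+i\mathcal V,\qquad\mathcal W=\mathcal V\cap i\mathcal V.$$

Their dimensions are taken over $\mathbb C$, so that

$$\dim_{\mathbb R}\mathcal V=\dim\mathcal U+\dim\mathcal W.$$

We first show that pairs from $\mathcal U\times\mathcal W$ have *property L* of Motzkin and Taussky [10]. The use of Liouville's theorem follows Kato [8, Chapter II].

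**Lemma 4.1** *There are linear functionals $\mu_1,\dots,\mu_n$ on $\mathcal W$ with the following property. The eigenvalues of each $A\in\mathcal U$ can be ordered as $\alpha_1,\dots,\alpha_n$ so that*

$$\det(zI-A-B)=\prod_i\big(z-\alpha_i-\mu_i(B)\big)\qquad(z\in\mathbb C,\ B\in\mathcal W).\tag{4}$$

**Proof.** First let $A\in\mathcal V$, so that $A+\mathcal W\subseteq\mathcal V$. Outside a proper algebraic subset of $\mathcal W$, the number of distinct eigenvalues of $A+B$ is maximal. There the eigenvalues are locally holomorphic functions $f_1(B),\dots,f_n(B)$.

By (3), their derivatives in a direction $E\in\mathcal W$ are bounded by $c\|E\|$. The elementary symmetric functions of these derivatives are single-valued, holomorphic and bounded. They are constant, by Riemann's extension theorem and Liouville's theorem. So the $f_i$ are locally affine.

This gives (4) on an open set, and hence identically. The terms of top degree give $\det(zI-B)=\prod(z-\mu_i(B))$, so the $\mu_i$ do not depend on $A$, up to order.

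The map sending $(\alpha_1,\dots,\alpha_n)$ to the polynomial on the right of (4) is polynomial and proper. Its image is therefore algebraic, and so is the set of $A\in\mathcal U$ that admit (4). This set contains $\mathcal V$, which is Zariski dense in $\mathcal U$. $\square$

Let $\rho$ denote the spectral radius. For $A\in\mathcal U$ and $B\in\mathcal W$, (4) implies

$$\rho(A+B)\le\rho(A)+\rho(B),\qquad\operatorname{tr}AB=\sum_i\alpha_i\mu_i(B).\tag{5}$$

The second relation is obtained by expanding $\operatorname{tr}(A+tB)^2$.

**Lemma 4.2** *Suppose that $\dim_{\mathbb R}\mathcal V\ge n^2+1$. Then either $\mathcal U=M_n$ and $\mathcal W=\mathbb CI$, or there are subspaces $Y\subset X\subset Z$ of $\mathbb C^n$, of dimensions $j-1,j,j+1$, such that*

*(a) the natural map $\mathcal W\to\operatorname{Hom}(X,\mathbb C^n/X)$ is onto;*

*(b) the space $\{N\in\mathcal U^\perp:NY=0,\ N\mathbb C^n\subseteq Z\}$ has dimension at most 1.*

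**Proof.** Lemma 3.1 gives stable complex spaces $\mathbb CI\subseteq\mathcal W_0\subseteq\mathcal U_0$ as limits of simultaneous conjugates of $\mathcal W$ and $\mathcal U$. The inequality in (5) passes to the limit. Hence the sum of a nilpotent element of $\mathcal U_0$ and a nilpotent element of $\mathcal W_0$ is nilpotent. In particular, for $a\ne b$,

$$E_{ab}\in\mathcal U_0\ \Longrightarrow\ E_{ba}\notin\mathcal W_0.\tag{6}$$

For $1\le j<n$, consider three statements about a stable space:

1. it contains $E_{j,j+1}$;
2. it contains a diagonal matrix with $d_j\ne d_{j+1}$;
3. it contains $E_{j+1,j}$.

By Lemma 3.2, each implies the next. Let $u_j$ and $w_j$ be the numbers of these statements that hold for $\mathcal U_0$ and $\mathcal W_0$. Then $w_j\le u_j$, and $u_j=3$ implies $w_j=0$ by (6).

The diagonal part of a stable space has dimension at most one more than the number of $j$ for which statement 2 holds. Applying (6) to the $(n-1)(n-2)$ positions with $|a-b|\ge2$, we obtain

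$$n^2+1\le\dim\mathcal U_0+\dim\mathcal W_0\le n^2+1+\sum_{j=1}^{n-1}(u_j+w_j-3).\tag{7}$$

Suppose first that all $u_j=3$. Then equality holds throughout (7), so $E_{1n}\in\mathcal U_0$ or $E_{n1}\in\mathcal W_0$. The latter is impossible, because $\sum_jE_{j,j+1}+E_{n1}$ is not nilpotent. The former gives $\mathcal U_0=M_n$ by Lemma 3.2, and then $\dim\mathcal W=1$.

Now suppose that some $u_j<3$. Call $j$ *good* if $u_j=2$ and $w_j\ge1$, and *empty* if $u_j=0$. The term of the sum in (7) is at most 1 for a good index, $-3$ for an empty index, $0$ if $u_j=3$, and negative otherwise.

We claim that some good index has no empty neighbour. Assume the contrary. If there are $e>0$ empty indices, the sum is at most $2e-3e<0$. If there are none, then no index is good, and the sum is again negative. Both cases contradict (7).

Take such an index $j$, and let $Y,X,Z$ be spanned by the first $j-1,j,j+1$ coordinate vectors. Since $E_{j+1,j}\in\mathcal W_0$, Lemma 3.2(c) gives (a) for $\mathcal W_0$.

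Since no neighbour of $j$ is empty, $\mathcal U_0$ contains all $E_{pq}$ with $p\ge j>q$ or $p>j+1\ge q$. So if $N\in\mathcal U_0^\perp$ vanishes on $Y$ and has range in $Z$, it is supported in rows and columns $j,j+1$. It is also orthogonal to $I$, to $E_{j+1,j}$, and to a diagonal matrix with $d_j\ne d_{j+1}$. Hence $N\in\mathbb CE_{j+1,j}$, which is (b) for $\mathcal U_0$.

Both (a) and (b) are lower bounds on ranks. They therefore hold for some simultaneous conjugate of $\mathcal W$ and $\mathcal U$. $\square$

The next lemma is the main step. It uses the second alternative to place $\mathcal U$ inside a proper Lie algebra.

**Lemma 4.3** *If $\mathcal V$ is irreducible and $\dim_{\mathbb R}\mathcal V\ge n^2+1$, then no flag $Y\subset X\subset Z$ satisfies (a) and (b) of Lemma 4.2.*

**Proof.** Suppose that one does. Then such flags form a dense Zariski open set. Let $G$ be the set of $j$-dimensional subspaces $X$ satisfying (a). It is Zariski open in the Grassmannian, and hence a connected complex manifold of dimension $j(n-j)$.

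*Step 1. There is a linear functional $\tau$ on $\mathcal U$ such that*

$$\tau(A)=\operatorname{tr}(A|_X)\qquad\text{whenever }A\in\mathcal U,\ X\in G,\ AX\subseteq X.\tag{8}$$

For $A\in\mathcal U$, let $G_A=\{(X,B)\in G\times\mathcal W:(A+B)X\subseteq X\}$. By (a), this is an affine bundle over $G$, and so a connected complex manifold. For a set $S$ of $j$ indices, define on $G_A$ the holomorphic function

$$g_{A,S}(X,B)=\operatorname{tr}\big((A+B)|_X\big)-\sum_{i\in S}\mu_i(B).$$

By (4), the product $\prod_S\big(g_{A,S}-\sum_{i\in S}\alpha_i\big)$ vanishes on $G_A$. Hence one factor vanishes identically. So $\mathcal U$ is the union of the finitely many sets $\mathcal U_S=\{A:g_{A,S}\text{ is constant}\}$.

Suppose that $\mathcal U_S$ is nonempty. Comparing two points over the same $X\in G$ shows that $\operatorname{tr}(B|_X)=\sum_{i\in S}\mu_i(B)$ for all $B\in\mathcal W$ that preserve $X$. Consequently, for every $A\in\mathcal U$, the value $g_{A,S}(X,B)$ does not depend on $B$, and it is linear in $A$ for fixed $X$. Thus $\mathcal U_S$ is a linear subspace.

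It follows that $\mathcal U=\mathcal U_S$ for some $S$. Let $\tau(A)$ be the constant value of $g_{A,S}$. Taking $B=0$ gives (8).

*Step 2. For each $X\in G$ there is a unique projection $P(X)$ with range $X$ such that*

$$\operatorname{tr}AP(X)=\tau(A)\qquad(A\in\mathcal U).\tag{9}$$

Take any projection $P_0$ onto $X$. By (8), the functional $\tau(A)-\operatorname{tr}AP_0$ vanishes on the kernel of the surjection $\mathcal U\to\operatorname{Hom}(X,\mathbb C^n/X)$. It therefore equals $\operatorname{tr}AN$ for a unique $N$ with $NX=0$ and range in $X$. Put $P(X)=P_0+N$. By Cramer's rule, $P$ is holomorphic on $G$.

Write matrices in blocks relative to $\mathbb C^n=X\oplus\ker P(X)$. A tangent vector to $G$ at $X$ is a linear map $\xi:X\to\ker P(X)$, represented by the curve $X_t=\operatorname{graph}(t\xi)$. Differentiating $P^2=P$ and $P(X_t)(x+t\xi x)=x+t\xi x$ gives

$$dP(\xi)=\begin{bmatrix}0&\varphi(\xi)\\ \xi&0\end{bmatrix},\tag{10}$$

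where $\varphi$ is linear in $\xi$.

*Step 3. At each $X\in G$, the form $b(\xi,\xi')=\operatorname{tr}\varphi(\xi)\xi'$ is symmetric.*

Let $\xi$ have rank one, and put $Y=\ker\xi$ and $Z=X+\xi X$. Then $Y\subset X_t\subset Z$. The difference $P(X_t)-P(X)$ vanishes on $Y$, has range in $Z$, and lies in $\mathcal U^\perp$ by (9).

If this flag satisfies (b), all these differences are multiples of $N=dP(\xi)$. The line $P(X)+\mathbb CN$ then contains infinitely many projections, which forces $N^2=0$. By density, $dP(\xi)^2=0$ for every $X\in G$ and every $\xi$ of rank one.

Write $\xi=u\otimes v$, meaning $\xi x=v(x)u$. By (10), we have shown that $\varphi(\xi)u=0$ and $v\circ\varphi(\xi)=0$. Hence the multilinear expression

$$b(u\otimes v,u'\otimes v')=v'\big(\varphi(u\otimes v)u'\big)$$

vanishes when $u=u'$ and when $v=v'$. It changes sign under each of the exchanges $u\leftrightarrow u'$ and $v\leftrightarrow v'$. Performing both shows that $b$ is symmetric.

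*Step 4. The contradiction.*

Let $\mathfrak g$ be the set of $A\in M_n$ for which $\operatorname{tr}AP(X)$ is constant on $G$. It contains $\mathcal U$. For $A\in\mathfrak g$, (10) gives $\operatorname{tr}A_{12}\xi=-b(\xi,A_{21})$. Thus, for $A,A'\in\mathfrak g$ and every $X\in G$,

$$\operatorname{tr}[A,A']P(X)=\operatorname{tr}A_{12}A'_{21}-\operatorname{tr}A'_{12}A_{21}=-b(A'_{21},A_{21})+b(A_{21},A'_{21})=0.$$

So $\mathfrak g$ is a complex Lie algebra. It acts irreducibly and contains $I$. It is therefore the direct sum of $\mathbb CI$ and a semisimple algebra, and the form $\operatorname{tr}AB$ is nondegenerate on it [7, §§6.2, 19.1].

The common kernel of the $\mu_i$ has codimension at most $n$ in $\mathcal W$. By (5) it lies in $\mathfrak g\cap\mathcal U^\perp$, which has dimension $\dim\mathfrak g-\dim\mathcal U$. Hence

$$n^2+1\le\dim\mathcal U+\dim\mathcal W\le\dim\mathfrak g+n.$$

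This gives $\dim\mathfrak g^\perp\le n-1\le\dim G$.

On the other hand, $P$ maps $G$ into a translate of $\mathfrak g^\perp$, and it is an immersion by (10). Its image is therefore open in that translate, so the whole translate consists of projections. It follows that $N^2=0$ for all $N\in\mathfrak g^\perp$. By polarization, $0\ne\mathfrak g^\perp\subseteq(\mathfrak g^\perp)^\perp=\mathfrak g$. This contradicts nondegeneracy. $\square$

**Theorem 4.1** *An irreducible H-W space $\mathcal V\subseteq M_n$ has real dimension at most $n^2+1$. If equality holds, then $\mathcal V+i\mathcal V=M_n$ and $\mathcal V\cap i\mathcal V=\mathbb CI$.*

**Proof.** The case $n=1$ is trivial. If $n\ge2$ and $\dim_{\mathbb R}\mathcal V\ge n^2+1$, apply Lemmas 4.2 and 4.3 to $\mathcal V+\mathbb CI$. The first alternative of Lemma 4.2 must hold. This space then has dimension $n^2+1$, and so it equals $\mathcal V$. $\square$

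## 5 The Extremal Spaces

We use the Motzkin-Taussky theorem [10]: if every complex linear combination of $A$ and $B$ is diagonalizable, then $AB=BA$.

**Lemma 5.1** *A space of diagonalizable matrices in $M_m$ has real dimension at most $m^2+1$.*

**Proof.** Call the space $\mathcal V$, and define $\mathcal U$ and $\mathcal W$ as in Section 4. If $A\in\mathcal V$ and $B\in\mathcal W$, every complex combination of $A$ and $B$ is a multiple of an element of $\mathcal V$. So $\mathcal W$ commutes with $\mathcal U$.

Let the joint eigenspaces of $\mathcal W$ have dimensions $m_1,\dots,m_r$. Then $\dim\mathcal W\le r$ and $\dim\mathcal U\le\sum m_i^2$. Finally, $\sum(m_i^2+1)\le m^2+1$. $\square$

**Theorem 5.1** *For $n\ge3$, the irreducible H-W spaces of real dimension $n^2+1$ in $M_n$ are exactly the spaces $\mathcal H(K,\omega)$.*

**Proof.** One direction is Theorem 2.1. Conversely, let $\mathcal V$ be such a space. Its complex span is $M_n$ by Theorem 4.1, so its elements are diagonalizable by Lemma 2.1(a).

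For $x\ne0$, the elements of $\mathcal V$ that preserve $\mathbb Cx$ form a space of dimension at least $n^2+1-2(n-1)=(n-1)^2+2$. They induce diagonalizable maps on $\mathbb C^n/\mathbb Cx$. By Lemma 5.1, a nonzero one induces the zero map. Thus $\mathcal V$ contains a matrix $R_x$ with range $\mathbb Cx$.

Let $Q=M_n/\mathbb CI$, and write $[A]$ for the class of $A$. By Theorem 4.1, $\mathcal V/\mathbb CI$ is the fixed space of a conjugate linear involution $\sigma$ of $Q$.

Since $n\ge3$, no nonzero matrix of rank at most 2 is scalar. Hence $(x,y)\mapsto[xy^t]$ embeds $\mathbb P^{n-1}\times\mathbb P^{n-1}$ in the projective space of $Q$. Its image $\Sigma$ is irreducible of complex dimension $2n-2$.

We claim that $\sigma(\Sigma)=\Sigma$. Otherwise $\Sigma\cap\sigma(\Sigma)$ has complex dimension less than $2n-2$. Its real points, meaning those fixed by $\sigma$, then form a set of real dimension less than $2n-2$. But these points include all $[R_x]$. They therefore project onto the first factor $\mathbb P^{n-1}$, whose real dimension is $2n-2$. This proves the claim.

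The linear map $[A]\mapsto\sigma[A^*]$ thus induces an automorphism of $\mathbb P^{n-1}\times\mathbb P^{n-1}$. Every such automorphism is a pair of projective transformations, possibly followed by an exchange of the factors. Hence there are invertible matrices $F,F'$ such that one of the formulas

$$\sigma[A]=[FA^*F'],\qquad\sigma[A]=[F\bar AF']$$

holds for all $A$ of rank one, up to a scalar factor. This factor is a holomorphic function of the point $[A^*]$ of the compact manifold $\Sigma$. It is therefore constant, and we absorb it into $F'$. By additivity the formula holds for all $A$. Taking $A=I$ gives $F'=\gamma F^{-1}$ for a scalar $\gamma$.

Two matrices of rank one that differ by a scalar matrix are equal. So the second formula gives $R_x=\gamma F\bar R_xF^{-1}$, and hence $F\bar x\in\mathbb Cx$ for every $x$. The vectors $e_1$, $e_2$, $e_1+e_2$ and $e_1+ie_2$ show that this is impossible.

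The first formula therefore holds. Since $\sigma$ is an involution,
$$|\gamma|^2F(F^*)^{-1}AF^*F^{-1}=A$$
for all $A$ of rank one, and hence for all $A$. So $|\gamma|=1$ and $F$ is a scalar multiple of $F^*$. After rescaling, $F$ is a Hermitian matrix $K$.

Choose $\omega$ with $\omega^2=\gamma$. For Hermitian $H$, the class $[\omega KH]$ is fixed by $\sigma$, so $\omega KH\in\mathcal V$. If $y^*Ky=0$ for some $y\ne0$, then $\omega Kyy^*$ is a nonzero nilpotent element of $\mathcal V$, which is excluded. So $K$ is definite. After changing the signs of $K$ and $\omega$ if necessary, $\mathcal H(K,\omega)\subseteq\mathcal V$, and the dimensions agree. $\square$

The assumption $n\ge3$ is necessary. Let $\zeta=e^{i\pi/4}$, and consider the irreducible 5-dimensional space of matrices

$$\begin{bmatrix}s+\zeta z&x-iy\\x+iy&s-\zeta z\end{bmatrix},\qquad s\in\mathbb C,\quad x,y,z\in\mathbb R.$$

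The eigenvalues are $s\pm(x^2+y^2+iz^2)^{1/2}$. Since $|x^2+y^2+iz^2|\ge(x^2+y^2+z^2)/\sqrt2$, the local branches of the square root have bounded gradient. So this is an H-W space. Its eigenvalue differences do not all lie on one real line, whereas those of $\mathcal H(K,\omega)$ do.

We next allow invariant subspaces.

**Theorem 5.2** *Let $\mathcal V\subseteq M_n$ be an H-W space, written in block upper triangular form with $\ell$ irreducible diagonal blocks of orders $n_1,\dots,n_\ell$.*

*(a) $\dim_{\mathbb R}\mathcal V\le n^2+\ell$, and this bound is attained for every choice of the $n_i$. If no $n_i$ equals 2, equality holds exactly when $\mathcal V$ consists of all block upper triangular matrices whose diagonal blocks lie in given spaces $\mathcal H(K_i,\omega_i)$.*

*(b) If the second inequality in (1) also holds on $\mathcal V$ up to a constant, then $\dim_{\mathbb R}\mathcal V\le n^2+1$. For $n\ge3$, equality holds exactly for the spaces $\mathcal H(K,\omega)$.*

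**Proof.** (a) Lemma 2.1(b) and Theorem 4.1 give

$$\dim_{\mathbb R}\mathcal V\le\sum_i(n_i^2+1)+2\sum_{i<l}n_in_l=n^2+\ell.$$

The spaces described have this dimension, and they are H-W spaces by Theorem 2.1. Conversely, equality requires all blocks to vary independently over spaces of the largest possible dimension. Theorem 5.1 identifies the diagonal blocks of order at least 3, and order 1 is trivial.

(b) Taking $B=0$ shows that $\mathcal V$ has no nonzero nilpotent element. Each element is then determined by its diagonal blocks, so $\dim_{\mathbb R}\mathcal V\le\sum(n_i^2+1)$. This sum is less than $n^2+1$ unless $\ell=1$. Now apply Theorems 5.1 and 2.1. $\square$

Finally we treat real matrices. We use the following result of de Seguins Pazzis [13, Theorems 1.2 and 1.3]. A space of dimension $n(n+1)/2$ in $M_n(\mathbb R)$ whose elements have only real eigenvalues is similar, for some partition of $n$, to the space of all real block upper triangular matrices with symmetric diagonal blocks. The orthogonality count in the proof below is that of Mathes, Omladič and Radjavi [9].

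**Theorem 5.3** *Up to similarity, the H-W spaces of dimension $n(n+1)/2$ in $M_n(\mathbb R)$ are exactly the spaces of all real block upper triangular matrices with symmetric diagonal blocks.*

**Proof.** These are H-W spaces by (1). Conversely, by [13] it suffices to show that the elements of such an H-W space $\mathcal V$ have real eigenvalues. Suppose that $A\in\mathcal V$ has nonreal eigenvalues on a real invariant plane $Z$. We may take $Z=\operatorname{span}(e_1,e_2)$.

Let $\mathcal N$ be the space of real strictly upper triangular matrices. By Lemma 2.1(a), $\mathcal V+\mathcal N\subseteq(\mathcal V\cap\mathcal N)^\perp$ in $M_n(\mathbb R)$. Both sides have dimension $n^2-\dim(\mathcal V\cap\mathcal N)$, so they are equal. In particular $E_{11}\in\mathcal V+\mathcal N$. Hence some upper triangular $B\in\mathcal V$ has the eigenvalues 1 and 0 on $Z$.

The discriminant of $(A+t(B-A))|_Z$ is a real polynomial of degree at most 2. It changes sign on $[0,1]$, so it has a simple zero $t_0$. Near $t_0$ the eigenvalues move by an amount of order $|t-t_0|^{1/2}$. By (3), this is impossible in an H-W space. $\square$

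## 6 Discussion and Summary

For $n\ge3$, the extension of the H-W inequality in [5] is best possible among irreducible linear spaces, up to a phase and one scalar dimension. Allowing an arbitrary constant gives no larger space, and at the maximal dimension the inequality automatically holds with constant 1. The same conclusions hold without irreducibility if both inequalities in (1) are required up to constants.

Larger H-W spaces must have invariant subspaces, and each additional diagonal block raises the bound by one. To exceed dimension $n^2+n$, the exponent must drop to $1/2$ or below. Theorem 3.1 gives the exact dimension at each further step.

We have not classified the spaces that attain the bound of Theorem 3.1 for $2\le k<n$, or for $1/2<\alpha<1$. We also leave open the largest dimension of an irreducible space of exponent $\alpha$ for $1/n<\alpha<1$, and the best constant in Theorem 2.2.
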